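# Limit distributions of kernel smoothers for longitudinal or functional data with arbitrary numbers of observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel-weighted averages over $r$-tuples of observations from the same subject. These include mean ($r=1$) and covariance ($r=2$) smoothers. Observation times and measurement errors are i.i.d., and the summands satisfy second-moment integrability and continuity conditions. Given the underlying curves, the sampling error is shown to be asymptotically Gaussian, however the curves depend on each other. With equal weights, the numbers of observations are arbitrary as long as the expected number of tuples in the smoothing window diverges. If the curves are pairwise weakly dependent and each subject's sampling variance is negligible, the smoother converges in distribution if and only if its fully observed counterpart does. The two limits then differ by convolution with an explicit Gaussian law. For i.i.d. curves we identify all limit laws under a natural normalization. In nondegenerate cases this gives necessary and sufficient conditions for asymptotic normality and for the independent-data limit of Yao (2007). When the numbers of observations have a power tail, the limit at the usual bandwidths and equal weights changes from Gaussian to stable at tail index $5/3$ for the mean and $3$ for the covariance. The general theorem is also extended to fixed designs.

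*AMS subject classification:* 62G08; 62G20; 60F05

*Keywords:* Convolution; Covariance; Functional data; Kernel smoothing; Longitudinal data; Stable law

## 1. Introduction

Repeated measurements are seldom balanced. In a medical registry most patients are seen a few times, while a handful are monitored almost continuously. Nor are the subjects always independent, since curves may be recorded on successive days or at neighboring sites. Kernel estimators of the mean and covariance pool all such observations, and inference requires knowing how imbalance and dependence affect their distributions.

Yao [14] considered smooth functions of kernel-weighted averages for independent subjects. Let $N$ be the number of observations per subject and $b$ the bandwidth. Under moment conditions on $N$, and with $bEN\to0$ in one dimension or $bEN^3\to0$ in two, Theorems 1 and 2 of that paper give the same normal limit as for independent data. The closest subsequent work is that of Zhang and Wang [15]. Under a Lyapunov condition, they proved normality of local linear mean and covariance estimators with general weights, from sparse to dense sampling. Related pointwise results are due to Kim and Zhao [8] and Shimizu [12]. Gaussian approximations that are uniform over the domain were obtained for the mean in [1,11], for short-memory functional time series in [2], and for the covariance by Cai, Li and Hu [3]. The last paper requires the largest number of pairs per subject to be of the order of the average. All these results give sufficient conditions for a Gaussian approximation.

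The present paper characterizes the pointwise limit, whether or not it is Gaussian. Theorem 1 treats smoothers of any order under second-moment conditions. It shows that the error due to discrete noisy sampling is conditionally Gaussian in the limit, even when a single subject supplies most of the data. Under weak pairwise dependence and a negligibility condition, it then reduces the limit problem to the one for fully observed curves. For i.i.d. curves, Theorem 2 lists the possible limits and determines when they are normal. Theorem 3 determines when Yao's limit holds, and Theorem 4 describes what replaces it when $N$ has a power tail. To our knowledge these results are new, also for $r=1$ and $r=2$. As in [15], we take the errors to be independent, whereas [14] assumes uncorrelated errors and smooth joint densities.

Several ideas are borrowed. Combining a conditional central limit theorem with a limit for the conditional mean is familiar from two-phase sampling [4]. Our cumulant argument adapts that of Janson [7], and the grouping of pairs of tuples by their overlap appears in [3,15]. Stable limits caused by large clusters were studied for linear regression by Chiang, Sasaki and Wang [5], and we use the series representation of [9]. For long-memory errors with one observation per unit, the competition between two sources of variation was analyzed by Csörgő and Mielniczuk [6].

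Section 2 contains the general results for random design, and Section 3 applies them to local linear estimators. Fixed designs are treated in Section 4. Section 5 gives two examples, and Section 6 discusses limitations.

## 2. General results on limit distributions for random design

We observe
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i, \tag{1}$$
where the $X_i$ are jointly measurable processes on an interval. They need not be independent or identically distributed. Subject $i$ receives a weight $w_i\ge0$. The counts $N_i$ and the weights are nonrandom unless stated otherwise. Curves, counts and weights may all depend on $n$.

Fix $r\ge1$ and a vector $t=(t_1,\dots,t_r)$ of interior points, not necessarily distinct. Fix also a measurable function $\psi:\mathbb R^r\times\mathbb R^r\to\mathbb R^l$. Write $X_i(s)=(X_i(s_1),\dots,X_i(s_r))$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ be a vector of fresh independent errors. We assume the following.

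**(A1)** The times are i.i.d. with a fixed density $f$ that is continuous and positive at $t_1,\dots,t_r$. The errors are i.i.d. with a fixed law. The times, the errors and $\mathcal X=\sigma(X_1,\dots,X_n)$ are mutually independent.

**(A2)** The kernel $K:\mathbb R^r\to\mathbb R$ is bounded, measurable and compactly supported, and $b\to0$.

**(A3)** With $\xi_i(s)=\psi(s,X_i(s)+\varepsilon)$, the variables $|\xi_i(t)|^2$ are uniformly integrable over $i$ and $n$, and $\sup_{n,i}E|\xi_i(s)-\xi_i(t)|^2\to0$ as $s\to t$.

For example, suppose the curves have a common fixed law and the errors have finite variance. Then (A3) holds for $\psi=y$ if $X$ is continuous in $L^2$, and for $\psi=y_1y_2$ if $X$ is continuous in $L^4$.

Let $(N)_k=N(N-1)\cdots(N-k+1)$, and put
$$m_i^{(k)}=(N_i)_k\,b^k,\qquad m_i=m_i^{(r)},\qquad M=\sum_i w_im_i,$$
where we assume $M>0$. Let $\mathbf j$ run over the ordered $r$-tuples of distinct indices in $\{1,\dots,N_i\}$. For a derivative order $\nu\ge0$, define
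$$U_i=\sum_{\mathbf j}K\Big(\frac{t-T_{i\mathbf j}}b\Big)\psi(T_{i\mathbf j},Y_{i\mathbf j}),\qquad S=\sum_iw_iU_i,\qquad \Psi_n=\frac{S}{b^\nu M},\qquad \mu_n=E\Psi_n .$$
For $w_i\equiv1$ and $r=1,2$, these are the averages of [14], normalized by the actual number of tuples instead of its expectation.

We split the error as
$$S-ES=A+R,\qquad A=E(S\mid\mathcal X)-ES,\qquad R=S-E(S\mid\mathcal X).$$
Put $F(s)=\prod_kf(s_k)$ and $\bar\psi(s,x)=E\psi(s,x+\varepsilon)$. Then
$$A=\sum_iw_im_i\{G_b(X_i)-EG_b(X_i)\},\qquad G_b(X)=\int K(u)F(t-bu)\,\bar\psi(t-bu,X(t-bu))\,du. \tag{2}$$
Thus $A$ is a weighted sum over fully observed curves, and $R$ is the sampling error.

The relevant scales are expressed through
$$z_i=w_i(1+m_i)^{1-1/r},\qquad d_i=w_im_iz_i,\qquad \rho^2=\sum_id_i,\qquad \tau^2=\sum_iw_i^2m_i(1+m_i).$$
Here $z_i$ measures the influence of one observation, and $d_i$ bounds the order of the sampling variance of subject $i$. Note that $\rho\le\tau$. We call a positive sequence $a=a_n$ *admissible* if
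$$\rho=O(a)\qquad\text{and}\qquad \lambda(a):=a^{-2}\sum_id_i\min(1,z_i/a)\to0. \tag{3}$$
The Lyapunov condition $\sum_iw_i^3(m_i+m_i^3)=o(\tau^3)$, of the kind used in [15], implies that $\tau$ is admissible. Unlike that condition, (3) allows individual subjects to dominate.

**Lemma 1.** (a) *If $a\ge\rho$ and $\max_iw_i/a\to0$, then $a$ is admissible. In particular, if $w_i\equiv1$ and $M\to\infty$, every $a\ge\rho$ is admissible.*

(b) *If $\tau$ is admissible, then $\max_id_i=o(\tau^2)$, $\tau=O(M)$ and $\rho=o(M)$.*

**Proof.** (a) Fix $L\ge1$. If $m_i\le L$, then $z_i/a\le(1+L)\max_iw_i/a$. If $m_i>L$ and $w_i>0$, then $z_i^2/a^2\le z_i^2/d_i\le2L^{-1/r}$. Hence $\max_iz_i/a\to0$, which gives (3). For equal weights, $\rho^2\ge M$.

(b) We have $d_i/\tau^2\le(1+m_i)^{-1/r}$ and $d_i\le z_i^2(1+m_i)^{1/r}$. Together these give $d_i/\tau^2\le\min(1,z_i/\tau)$. Therefore $(d_i/\tau^2)^2\le\lambda$, where $\lambda=\lambda(\tau)$. Splitting $\sum_i d_i$ according to whether $z_i\le\lambda^{1/2}\tau$ gives $\rho^2\le\lambda^{1/2}(\tau M+\tau^2)$. Since $\tau^2\le M^2+\rho^2$, the other two claims follow. □

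### 2.1. A convolution theorem for smoothers of any order

Let $1\le q\le r$, and let $\iota:\{1,\dots,q\}\to\{1,\dots,r\}$ be injective. Define $K_\iota(u_1,\dots,u_q)$ by placing $u_k$ in coordinate $\iota(k)$ of $K$ and integrating out the other coordinates. Define $\psi_\iota(x,e_1,\dots,e_q)$ by setting $\varepsilon_{\iota(k)}=e_k$ in $\psi(t,x+\varepsilon)$ and averaging over the other errors. Write $\iota\sim\iota'$ if $t_{\iota(k)}=t_{\iota'(k)}$ for every $k$. Set
$$\Gamma_q(x)=\frac{F(t)^2}{q!}\sum_{\iota\sim\iota'}\frac{\int K_\iota K_{\iota'}}{\prod_{k=1}^qf(t_{\iota(k)})}\;E\{\psi_\iota(x,\varepsilon_1,\dots,\varepsilon_q)\,\psi_{\iota'}(x,\varepsilon_1,\dots,\varepsilon_q)^T\}. \tag{4}$$
Each equivalence class contributes a positive multiple of the Gram matrix of $\sum_\iota K_\iota\psi_\iota$, so $\Gamma_q(x)$ is nonnegative definite. For $r=1$,
$$\Gamma_1(x)=f(t)\|K\|^2E\{\psi(t,x+\varepsilon)\psi(t,x+\varepsilon)^T\}.$$
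Finally, put
$$V_n=a^{-2}\sum_iw_i^2\sum_{q=1}^rm_i^{(2r-q)}\,\Gamma_q(X_i(t)),\qquad \Sigma_n=EV_n. \tag{5}$$

The second part of the theorem uses the following condition. It involves only pairs of curves and prescribes no rate of decay.

**(B)** For every bounded measurable $g:\mathbb R^r\to\mathbb R$ and every $\delta>0$,
$$\sup_n\max_i\#\{i':|\mathrm{cov}(g(X_i(t)),g(X_{i'}(t)))|>\delta\}<\infty .$$

**Theorem 1.** *Assume (A1)–(A3), and let $a$ be admissible.*

(i) *For every $\theta\in\mathbb R^l$,*
$$E\left|E\big(e^{\mathrm i\theta^TR/a}\mid\mathcal X\big)-e^{-\theta^TV_n\theta/2}\right|\to0 .$$

(ii) *Suppose also that (B) holds and $\max_id_i=o(a^2)$. Then $E\|V_n-\Sigma_n\|\to0$. If moreover $\Sigma_n\to\Sigma$, then $(S-ES)/a$ converges in distribution if and only if $A/a$ does. When $A/a\xrightarrow{\mathcal D}A_\infty$,*
$$(A/a,\,R/a)\xrightarrow{\mathcal D}(A_\infty,Z),\qquad Z\sim\mathcal N(0,\Sigma)\text{ independent of }A_\infty .$$

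(iii) *In this last situation, suppose that $b^\nu M/a\to\infty$, that $\mu_n\to\mu_*$, and that $H$ is continuously differentiable near $\mu_*$. Then*
$$\frac{b^\nu M}{a}\{H(\Psi_n)-H(\mu_n)\}\xrightarrow{\mathcal D}DH(\mu_*)^T(A_\infty+Z).$$

**Proof.** We take $n$ large throughout. The constant $c$ does not depend on $n$, $i$ or the truncation level $L$ below. Since $(N)_k^{1/k}$ is nonincreasing in $k$,
$$m_i^{(k)}\le m_i^{k/r}\quad(k\ge r),\qquad\text{and hence}\qquad w_i^2m_i^{(2r-q)}\le d_i\quad(1\le q\le r). \tag{6}$$
By (A1) and (A2), a product of finitely many kernel factors involving $k$ distinct times has expected absolute value $O(b^k)$.

*Step 1: truncation.* Let $R_i[\varphi]$ denote $U_i-E(U_i\mid\mathcal X)$, computed with a function $\varphi(s,X_i,\varepsilon)$ in place of $\xi_i(s)$. Summands indexed by disjoint tuples are independent given $\mathcal X$. At most $c(N_i)_{2r-q}$ pairs of tuples share exactly $q$ indices. The two summands of such a pair have the same conditional mean, so the trace of their conditional covariance is at most the conditional mean of their inner product. Taking expectations, conditioning on the times, and using the Cauchy–Schwarz inequality and (6), we get
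$$w_i^2E|R_i[\varphi]|^2\le c\,d_i\sup_sE|\varphi(s,X_i,\varepsilon)|^2. \tag{7}$$
The supremum is over those $s$ with $K((t-s)/b)\ne0$.

Let $\delta_n=\lambda(a)^{1/2}$ and $I=\{i:z_i\le\delta_na\}$. Then $\sum_{i\notin I}d_i\le\delta_na^2$. For $L>0$, put
$$\eta(x,e)=\psi(t,x+e)\,\mathbf 1\{|\psi(t,x+e)|\le L\},\qquad R^L=\sum_{i\in I}w_iR_i[\eta(X_i(t),\varepsilon)].$$
By (A3), the quantity $e_L=\sup_{n,i}E|\xi_i(t)|^2\mathbf 1\{|\xi_i(t)|>L\}$ tends to zero as $L\to\infty$. Given $\mathcal X$, the contributions of different subjects are centered and independent. Thus (7) and (A3) give
$$a^{-2}E|R-R^L|^2\le c\,e_L+o(1). \tag{8}$$
Let $V_n^L$ be (5) with $\eta$ in place of $\psi(t,x+e)$ and with the sum restricted to $I$. By (6) and the Cauchy–Schwarz and Jensen inequalities,
$$E\|V_n-V_n^L\|\le c\,(e_L^{1/2}+\delta_n). \tag{9}$$

*Step 2: cumulants.* Fix $L$ and $\theta$, and condition on $X_i(t)=x_i$ for all $i$. For subject $i$, write
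$$\zeta_{\mathbf j}=K((t-T_{i\mathbf j})/b)\,\theta^T\eta(x_i,\varepsilon_{i\mathbf j}).$$
For $p\ge2$, the $p$th cumulant of $\sum_{\mathbf j}\zeta_{\mathbf j}$ is the sum of the joint cumulants of $(\zeta_{\mathbf j_1},\dots,\zeta_{\mathbf j_p})$. A joint cumulant vanishes if the tuples can be divided into two nonempty groups with no common index. Otherwise the tuples can be ordered so that each one after the first meets an earlier one. They then involve $k$ distinct indices, where
$$r\le k\le r+(p-1)(r-1).$$
There are at most $c_p(N_i)_k$ such families.

A joint cumulant is a fixed linear combination, over the partitions of $\{1,\dots,p\}$, of products of moments of the blocks. A block involving $k'$ indices has moment $O(b^{k'})$, and the numbers $k'$ in a partition add up to at least $k$. The joint cumulant is therefore $O(b^k)$, uniformly in $x_i$. By (6), the $p$th cumulant of $w_i\sum_{\mathbf j}\zeta_{\mathbf j}$ is bounded in absolute value by
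$$c_{p,L,\theta}\,w_i^p\,m_i(1+m_i)^{(p-1)(1-1/r)}=c_{p,L,\theta}\,d_iz_i^{p-2}. \tag{10}$$

Sum (10) over $i\in I$. Conditionally, $\theta^TR^L/a$ has mean zero, a bounded variance $v_n$, and $p$th cumulant $O(\delta_n^{p-2})$ for every $p\ge3$. These bounds are uniform in $x_1,\dots,x_n$. It follows that
$$\sup_{x_1,\dots,x_n}\left|E\big(e^{\mathrm i\theta^TR^L/a}\mid x_1,\dots,x_n\big)-e^{-v_n/2}\right|\to0. \tag{11}$$
Indeed, a sequence violating (11) would have a subsequence along which $v_n$ converges, and the method of moments would give a contradiction.

*Step 3: the conditional variance.* For given $\iota,\iota'$, exactly $(N_i)_{2r-q}$ pairs $(\mathbf j,\mathbf j')$ satisfy $j_{\iota(k)}=j'_{\iota'(k)}$ for $k\le q$ and have no other common index. Each overlap pattern arises from $q!$ pairs $(\iota,\iota')$.

If $\iota\not\sim\iota'$, the product of the two kernel factors vanishes for small $b$. If $\iota\sim\iota'$, a change of variables shows that its expectation is
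$$b^{2r-q}\left\{\frac{F(t)^2\int K_\iota K_{\iota'}}{\prod_kf(t_{\iota(k)})}+o(1)\right\}.$$
The errors are independent of the times and contribute the factor $\theta^TE(\eta_\iota\eta_{\iota'}^T)\theta$. Also $(E\zeta_{\mathbf j})^2=O(b^{2r})=o(b^{2r-q})$. By (6) and (3), we obtain $v_n=\theta^TV_n^L\theta+o(1)$ uniformly in $x_1,\dots,x_n$.

Combine this with (8), (9) and (11). Letting $n\to\infty$ and then $L\to\infty$ proves (i).

*Step 4: removal of the conditioning.* Each entry of $V_n^L$ is a finite sum of expressions $\sum_ic_ig(X_i(t))$, where $g$ is a fixed bounded function and $|c_i|\le c\,d_i/a^2$. By (B), for each $\delta>0$ the variance of such an expression is at most
$$\delta\Big(\sum_i|c_i|\Big)^2+c_{g,\delta}\max_i|c_i|\sum_i|c_i|\le c\,\delta+o(1).$$
Together with (9), this gives $E\|V_n-\Sigma_n\|\to0$. Since $A$ is $\mathcal X$-measurable, (i) now yields
$$Ee^{\mathrm i(\theta_1^TA+\theta_2^TR)/a}=Ee^{\mathrm i\theta_1^TA/a}\;e^{-\theta_2^T\Sigma_n\theta_2/2}+o(1). \tag{12}$$
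The limiting Gaussian factor is continuous and has no zeros, so Lévy's continuity theorem gives both directions of (ii). Part (iii) follows by the delta method. □

For equal weights, part (i) asks only that $M\to\infty$, and this cannot be dropped. Suppose $M$ is bounded. Subject $i$ has a tuple in the window with probability at most $cm_i$. This probability is also bounded away from one, because $N_ib$ is bounded. Hence $P(S=0\mid\mathcal X)$ is bounded away from zero, which excludes a nondegenerate Gaussian approximation.

For identically distributed curves,
$$\mu_n=b^{-\nu}\int K(u)F(t-bu)E\xi_1(t-bu)\,du .$$
This does not involve the counts or weights. The usual Taylor expansion of the bias, such as formula (5) of [14], therefore applies unchanged under the usual smoothness conditions.

### 2.2. The limit laws for independent curves

In the rest of Section 2 and in Section 3, the curves are i.i.d. copies of a fixed process $X$. Put
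$$G=F(t)\Big(\int K\Big)\bar\psi(t,X(t)),\qquad \Gamma_0=\mathrm{cov}(G),\qquad \Gamma_q=E\Gamma_q(X(t))\quad(1\le q\le r).$$
Let $G_1,G_2,\dots$ be independent copies of $G-EG$. Let $\alpha_{n1}\ge\alpha_{n2}\ge\cdots$ be the numbers $w_im_i/\tau$ in decreasing order, followed by zeros. Define
$$s_{n0}=\sum_k\alpha_{nk}^2,\qquad s_{nq}=\tau^{-2}\sum_iw_i^2m_i^{(2r-q)}\quad(1\le q\le r),\qquad \Omega_n=\sum_{q=0}^rs_{nq}\Gamma_q .$$
The sampling plan is summarized by $\vartheta_n=(s_{n0},\dots,s_{nr};\alpha_{n1},\alpha_{n2},\dots)$. This point lies in the set $\Theta$ defined by
$$0\le s_q\le1,\qquad s_0+s_r=1,\qquad \alpha_1\ge\alpha_2\ge\cdots\ge0,\qquad \sum_k\alpha_k^2\le s_0,$$
which is compact in the product topology. For $\vartheta\in\Theta$, let $\mathcal L_\vartheta$ be the law of
$$\sum_{k\ge1}\alpha_kG_k+Z,\qquad Z\sim\mathcal N\Big(0,\ \Big(s_0-\sum_k\alpha_k^2\Big)\Gamma_0+\sum_{q=1}^rs_q\Gamma_q\Big), \tag{13}$$
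where $Z$ is independent of the $G_k$. Write $W_n=(b^\nu M/\tau)(\Psi_n-\mu_n)$.

**Theorem 2.** *Assume (A1)–(A3) with i.i.d. curves. Let $\tau$ be admissible, as it is when $w_i\equiv1$ and $M\to\infty$.*

(i) *The Prokhorov distance between the law of $W_n$ and $\mathcal L_{\vartheta_n}$ tends to zero, and $\vartheta\mapsto\mathcal L_\vartheta$ is continuous. The subsequential limits of $W_n$ are thus exactly the laws $\mathcal L_\vartheta$ with $\vartheta$ a limit point of $(\vartheta_n)$.*

(ii) *Let $v\in\mathbb R^l$ satisfy $v^T\Gamma_0v>0$. Then*
$$v^TW_n/(v^T\Omega_nv)^{1/2}\xrightarrow{\mathcal D}\mathcal N(0,1)$$
*if and only if $v^TG$ is normal or $\max_iw_im_i/\tau\to0$.*

(iii) *Suppose instead that the counts and weights are random and independent of the curves, times and errors. Assume $P(M>0)\to1$ and $\lambda(\tau)\to0$ in probability. Then the distance between $\mathcal L_{\vartheta_n}$ and the conditional law of $W_n$, given the counts and weights, tends to zero in probability.*

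**Proof.** (i) The characteristic function of $\mathcal L_\vartheta$ at $\theta$ is
$$\exp\Big(-\tfrac12\sum_{q=0}^rs_q\theta^T\Gamma_q\theta\Big)\prod_k\chi(\alpha_k),\qquad \chi(\alpha)=e^{\alpha^2\theta^T\Gamma_0\theta/2}\,Ee^{\mathrm i\alpha\theta^TG_1}.$$
Here $\chi(\alpha)=1+o(\alpha^2)$ as $\alpha\to0$. On $\Theta$ we have $\alpha_k\le k^{-1/2}$ and $\sum_k\alpha_k^2\le1$. The product therefore converges uniformly on $\Theta$, which proves continuity.

By (A1)–(A3), $E|G_b(X)-G|^2\to0$. Since $s_{n0}\le1$, replacing $G_b$ by $G$ in (2) changes $A/\tau$ by $o(1)$ in $L^2$. Condition (B) is trivial here, so Lemma 1(b) allows us to use (12) with $a=\tau$ and $\Sigma_n=\sum_{q\ge1}s_{nq}\Gamma_q$. The characteristic functions of $W_n$ and $\mathcal L_{\vartheta_n}$ thus differ by $o(1)$ at each $\theta$. Compactness of $\Theta$ completes the proof of (i).

(ii) We first check that $v^T\Gamma_rv>0$. Otherwise $\sum_{\iota\sim\mathrm{id}}K_\iota(u)\,v^T\psi_\iota(X(t),\varepsilon)=0$ almost everywhere. Integration over $u$ and $\varepsilon$ would give $v^TG=0$, a contradiction. Since $s_{n0}+s_{nr}=1$, it follows that $v^T\Omega_nv$ is bounded away from zero.

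If $v^TG$ is normal or $\alpha_1=0$, the projection of (13) on $v$ is normal with variance $\sum_{q=0}^r s_qv^T\Gamma_qv$. Otherwise it has the non-normal independent summand $\alpha_1v^TG_1$, and by Cramér's decomposition theorem it is not normal. Now apply (i).

(iii) Every subsequence has a further subsequence along which, almost surely, $M>0$ eventually and $\lambda(\tau)\to0$. Apply (i) conditionally along it. □

### 2.3. Validity of the independent-data limit

The matrix $\Gamma_r$ is the asymptotic covariance in [14] when $r=1$, and when $r=2$ with $t_1\ne t_2$. The next result determines when within-subject correlation can be ignored.

**Theorem 3.** *Assume (A1)–(A3) with i.i.d. curves and $w_i\equiv1$. Let the counts be fixed, or random and independent of the curves, times and errors. Suppose $M\to\infty$ in probability. If*
$$\sum_im_i^2\Big/\sum_im_i\to0\quad\text{in probability}, \tag{14}$$
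*then*
$$b^\nu M^{1/2}(\Psi_n-\mu_n)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_r). \tag{15}$$
*If $\Gamma_0\neq0$, then (14) is also necessary for (15).*

**Proof.** Lemma 1(a), applied along almost surely divergent subsequences of $M$, shows that Theorem 2(iii) applies. The left side of (15) is $Z_n=s_{nr}^{-1/2}W_n$, and the ratio in (14) is $s_{n0}/s_{nr}$. By (6) and Hölder's inequality,
$$s_{nq}\le s_{nr}^{q/r}s_{n0}^{1-q/r}.$$
Under (14), therefore, $s_{nr}\to1$ and all other coordinates of $\vartheta_n$ tend to zero in probability. This proves (15).

Conversely, assume (15). Any subsequence has a further subsequence along which $(\vartheta_n,W_n,Z_n)$ converges in distribution, say to $(\vartheta,W,Z)$. Then $W=s_r^{1/2}Z$. By Theorem 2, $W$ has conditional law $\mathcal L_\vartheta$ given $\vartheta$, so
$$E(|W|^2\mid\vartheta)=\sum_{q=0}^rs_q\operatorname{tr}\Gamma_q .$$
On $\{s_r=0\}$ we would have both $W=0$ and $E(|W|^2\mid\vartheta)\ge\operatorname{tr}\Gamma_0>0$. Hence $s_r>0$ almost surely, and
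$$\operatorname{tr}\Gamma_r=E|Z|^2\ge\operatorname{tr}\Gamma_r+E(s_0/s_r)\operatorname{tr}\Gamma_0 .$$
Thus $s_0=0$ almost surely, and (14) follows. □

To compare with [14], let the counts be i.i.d. and put $\kappa=nEm_1$. For $r=1$, conditions (A1.1) and (B3) of that paper imply $\kappa\to\infty$ and $Em_1^2/Em_1\to0$. These give (14). They also give $M=\kappa+o_p(\kappa^{1/2})$, so the two normalizations of $\Psi_n$ are equivalent. The conclusion of Theorem 1 of [14] then follows in our model from the bias expansion and the delta method, the latter requiring $b^\nu\kappa^{1/2}\to\infty$. For $r=2$ and equal counts, (14) reads $bN\to0$, whereas [14] requires $bN^3\to0$.

Condition (14) can hold when $EN^{2r}=\infty$. For power tails the transition can be described explicitly.

**Theorem 4.** *Assume (A1)–(A3) with i.i.d. curves, $w_i\equiv1$ and $nb^r\to\infty$. Let the counts be i.i.d. and independent of the curves, times and errors, with a fixed law satisfying*
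$$P(N>x)\sim c_0x^{-\beta},\qquad c_0>0,\quad r<\beta<2r.$$
*Put*
$$\gamma=\beta/r,\qquad \kappa=nb^rE(N)_r,\qquad \ell=(c_0n)^{1/\gamma}b^r,\qquad u_n^2=\kappa+\ell^2 .$$
*If $\ell^2/u_n^2\to\omega\in[0,1]$, then*
$$\frac{b^\nu\kappa}{u_n}(\Psi_n-\mu_n)\xrightarrow{\mathcal D}\omega^{1/2}\sum_{k\ge1}\Pi_k^{-1/\gamma}G_k+(1-\omega)^{1/2}Z. \tag{16}$$
*Here $Z\sim\mathcal N(0,\Gamma_r)$, the $\Pi_k$ are the points of a unit-rate Poisson process on $(0,\infty)$, and $Z$, $(\Pi_k)$ and $(G_k)$ are independent. If $\Gamma_0\ne0$, the series has a nondegenerate strictly $\gamma$-stable law.*

**Proof.** By the law of large numbers, $M/\kappa\to1$ in probability, so Theorem 2(iii) applies.

We have $P((N)_r>x)\sim c_0x^{-\gamma}$. By the Poisson limit for extreme order statistics (see [9]), the decreasing rearrangement of the $m_i/\ell$ converges in finite-dimensional distribution to $(\Pi_k^{-1/\gamma})_k$. For each $\delta>0$,
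$$n\ell^{-2}E(m_1^2;\,m_1\le\delta\ell)\to\gamma\delta^{2-\gamma}/(2-\gamma),$$
which is small for small $\delta$. The convergence therefore holds jointly with $\sum_im_i^2/\ell^2\to\sum_k\Pi_k^{-2/\gamma}$. In particular,
$$\tau^2/u_n^2\xrightarrow{\mathcal D}\Xi:=\omega\sum_k\Pi_k^{-2/\gamma}+1-\omega>0 .$$

Next, for $0<y<1$, $0<\delta<1$ and $x\ge0$,
$$x^{1+y}\le\delta^yx+\delta^{1-y}x^2+\delta^{-y}x\,\mathbf 1\{x>\delta\}.$$
Also $E\sum_im_i\mathbf 1\{m_i>\delta\}=o(\kappa)$, because $E(N)_r<\infty$ and $b\to0$. Taking $y=1-q/r$ and using (6), we obtain $s_{nq}\to0$ in probability for $0<q<r$.

Thus $\vartheta_n$ converges in distribution, jointly with $\tau^2/u_n^2$, to the point with
$$\alpha_k=(\omega/\Xi)^{1/2}\Pi_k^{-1/\gamma},\qquad s_0=\sum_k\alpha_k^2,\qquad s_r=(1-\omega)/\Xi,$$
and $s_q=0$ otherwise. The left side of (16) equals $(\kappa/M)(\tau/u_n)W_n$, so Theorem 2 gives (16).

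Finally, the series has characteristic function
$$\exp\int_0^\infty\big(Ee^{\mathrm ix^{-1/\gamma}\theta^TG_1}-1\big)\,dx .$$
The exponent is positively homogeneous of degree $\gamma$ in $\theta$. Its real part is negative for some $\theta$ when $\Gamma_0\ne0$. □

Since $\ell^2/\kappa\asymp n^{2r/\beta-1}b^r$, a bandwidth proportional to $n^{-1/(r+4)}$ gives the critical index
$$\beta_*=\frac{r(r+4)}{r+2}.$$
This is $5/3$ for $r=1$ and $3$ for $r=2$. In the setting of Theorem 4 with $\Gamma_0\ne0$, the limit is the Gaussian law (15) for $\beta>\beta_*$ and a stable law for $\beta<\beta_*$. At $\beta=\beta_*$ both components are present.

## 3. Applications to mean and covariance estimators

Let $K(u)=\prod_kK_0(u_k)$, where $K_0$ is a bounded, symmetric, compactly supported density with variance $\sigma_K^2$. Throughout this section (A1) holds, $b\to0$, the curves are i.i.d. and $\tau$ is admissible.

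For a real function $\phi(s,y)$, let $\hat g[\phi]$ be the intercept in the least squares fit of $\phi(T_{i\mathbf j},Y_{i\mathbf j})$ on $(1,T_{i\mathbf j}-t)$, with weights $w_iK((t-T_{i\mathbf j})/b)$.

**Lemma 2.** *Suppose that $\phi$ satisfies (A3), and that $g(s)=E\phi(s,X(s)+\varepsilon)$ is twice continuously differentiable near $t$. Form $S$ with $\psi=\phi-g$. Then, with $\Delta$ denoting the Laplacian,*
$$\hat g[\phi]-g(t)=\tfrac12b^2\sigma_K^2\Delta g(t)+\frac{S}{F(t)M}+o_p(b^2+\tau/M).$$

**Proof.** Use the regressors $(1,u)$ with $u=(t-T_{i\mathbf j})/b$, and divide the normal equations by $M$. The entries of the normal matrix are kernel averages with $\psi\equiv1$, for which $A=0$. By (7) and Lemma 1(b), their variances are $O(\rho^2/M^2)=o(1)$. The matrix therefore converges in probability to $F(t)\,\mathrm{diag}(1,\sigma_K^2,\dots,\sigma_K^2)$.

Write $\phi=g+\psi$ and expand $g$ to second order, with a remainder that is uniformly $o(b^2)$ on the window. The affine part is reproduced exactly. By the same variance bound, the quadratic part and the remainder contribute $\frac12b^2\sigma_K^2\Delta g(t)+o_p(b^2)$.

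The contribution of $\psi$ is the first coordinate of the inverse normal matrix applied to a vector of centered kernel averages. Each of these is $O_p(\tau/M)$ by (2) and (7), and the first is $S/M$. The claim follows. □

Below, $\mu$ and $C$ are the mean and covariance functions of $X$, and $\tilde X=X-\mu$. The errors have mean zero and variance $\sigma^2<\infty$, and we assume $b^2M/\tau=O(1)$. The symbol $\simeq$ means that the Prokhorov distance between two laws tends to zero. Normal terms are independent of the accompanying sums.

### 3.1. Limit distributions of the mean estimator

**Corollary 1.** *Let $r=1$. Suppose that $X$ is continuous in $L^2$ at $t$ and that $\mu$ is twice continuously differentiable near $t$. Then $\hat\mu(t)=\hat g[y]$ satisfies*
$$\frac M\tau\Big\{\hat\mu(t)-\mu(t)-\tfrac12b^2\sigma_K^2\mu''(t)\Big\}\simeq\sum_k\alpha_{nk}\tilde X_k(t)+\mathcal N\Big(0,\ s_{n1}\|K_0\|^2\,\frac{C(t,t)+\sigma^2}{f(t)}\Big).$$

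**Proof.** Apply Lemma 2 and Theorem 2 with $\psi(s,y)=y-\mu(s)$. □

### 3.2. Limit distributions of the covariance estimator

For $r=2$, consider
$$\hat C(t)=\hat g[y_1y_2]-\hat g[y_1]\,\hat g[y_2].$$
This is a variant of the estimator of Li and Hsing [10] in which the two means are fitted from the same pairs as the products. Put $\tilde Y_k=\tilde X(t_k)+\varepsilon_k$ and
$$v_1=\|K_0\|^2\left\{\frac{\mathrm{var}(\tilde Y_1\tilde X(t_2))}{f(t_1)}+\frac{\mathrm{var}(\tilde X(t_1)\tilde Y_2)}{f(t_2)}\right\},\qquad v_2=\|K_0\|^4\,\frac{\mathrm{var}(\tilde Y_1\tilde Y_2)}{f(t_1)f(t_2)} .$$

**Corollary 2.** *Suppose that $X$ is continuous in $L^4$ at $t_1$ and $t_2$. Let $\mu$ be twice continuously differentiable near these points, and $C$ near $t$. If $\tau/M\to0$, then*
$$\frac M\tau\Big\{\hat C(t)-C(t)-\tfrac12b^2\sigma_K^2\Delta C(t)\Big\}\simeq\sum_k\alpha_{nk}\{\tilde X_k(t_1)\tilde X_k(t_2)-C(t)\}+\mathcal N\big(0,\ (1+\mathbf 1\{t_1=t_2\})(s_{n1}v_1+s_{n2}v_2)\big).$$

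**Proof.** The fits are linear and reproduce constants. Hence $\hat C(t)$ is unchanged when each $y_k$ is replaced by $y_k-\mu(t_k)$. After this replacement, Lemma 2 shows that the subtracted product is $O_p((b^2+\tau/M)^2)=o_p(\tau/M)$. The first fit has target
$$g(s)=C(s)+\{\mu(s_1)-\mu(t_1)\}\{\mu(s_2)-\mu(t_2)\},$$
for which $g(t)=C(t)$ and $\Delta g(t)=\Delta C(t)$.

Now apply Lemma 2 and Theorem 2, noting that $\xi(t)=\tilde Y_1\tilde Y_2-C(t)$. If $t_1\ne t_2$, only the terms with $\iota=\iota'$ occur in (4), and $\Gamma_q=F(t)^2v_q$. If $t_1=t_2$, all pairs occur, and symmetry doubles both values. □

When $\alpha_{n1}\to0$, these approximations are normal, with the variances found by Zhang and Wang [15]. Only two moments of the errors are needed, even for the covariance. For Gaussian curves with positive variances the two estimators behave differently. The approximation in Corollary 1 is always normal. That in Corollary 2 is asymptotically normal if and only if $\alpha_{n1}\to0$, because $\tilde X(t_1)\tilde X(t_2)$ has a positive fourth cumulant.

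By the subsequence argument of Theorem 2(iii), the expansions also hold for the random counts of Theorem 4. The thresholds $5/3$ and $3$ therefore apply to $\hat\mu$ and $\hat C$ whenever $\tilde X(t)$ and $\tilde X(t_1)\tilde X(t_2)$, respectively, are nondegenerate.

Non-normal limits can be avoided by the choice of weights. Let $n_*=\sum_im_i/(1+m_i)$. The Cauchy–Schwarz inequality gives $M/\tau\le n_*^{1/2}$ for all weights, with equality for $w_i=1/(1+m_i)$. These are essentially the weights of [16]. For this choice $\tau^2=n_*$ and $\alpha_{n1}\le n_*^{-1/2}$. By Lemma 1(a) and Theorem 2, all limits are then normal as soon as $n_*\to\infty$.

## 4. Extension to fixed design

Now let the times be arbitrary nonrandom points, possibly depending on $n$, and let the curves again be dependent. Call a tuple *active* if its kernel factor is nonzero. For subject $i$, let $D_i$ be the number of ordered pairs of active tuples with a common index. Let $J_i$ be the largest number of active tuples that meet a given active tuple. Redefine
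$$d_i=w_i^2D_i,\qquad z_i=w_iJ_i,\qquad V_n=a^{-2}\,\mathrm{cov}\Big\{\sum_iw_i\sum_{\mathbf j}K\Big(\frac{t-T_{i\mathbf j}}b\Big)\psi(t,X_i(t)+\varepsilon_{i\mathbf j})\ \Big|\ \mathcal X\Big\}.$$
As before, $A=E(S\mid\mathcal X)-ES$, $R=S-E(S\mid\mathcal X)$, $\rho^2=\sum_id_i$ and $\Sigma_n=EV_n$.

**Theorem 5.** *Let the errors be i.i.d. with a fixed law and independent of $\mathcal X$. Assume (A2) and (A3), and let $a$ satisfy (3) with the new $d_i$ and $z_i$. Then parts (i) and (ii) of Theorem 1 hold with these definitions.*

**Proof.** Only the $D_i$ intersecting pairs contribute to the conditional variance of subject $i$. This gives (7), and hence (8) and (9).

In Step 2, order a family with nonzero joint cumulant so that each tuple after the first meets an earlier one. The first two tuples can be chosen in at most $D_i$ ways, and each later one in at most $pJ_i$ ways. The joint cumulants are bounded, so the $p$th cumulant is again $O(d_iz_i^{p-2})$. This proves (11).

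The conditional variance of $\theta^TR^L/a$ is now exactly $\theta^TV_n^L\theta$, which replaces Step 3. Grouping pairs by their overlap pattern writes each entry of $V_n^L$ as a finite sum of expressions $\sum_ic_ig(X_i(t))$, with $g$ fixed and bounded and $|c_i|\le c\,d_i/a^2$. Step 4 therefore applies unchanged. □

For $r=1$, $D_i$ is the number of active observations of subject $i$, and $J_i\le1$. With equal weights, $a=\rho$ is admissible as soon as the total number of active observations diverges. Some condition of this kind is needed. On a common regular grid with $bN\to0$, as assumed in Section 4 of [14], the window is empty for all $t$ outside a set of measure $O(bN)$.

## 5. Examples

In both examples the design is random, $r=1$, $N_i\equiv N$, $w_i\equiv1$ and $nNb\to\infty$. The errors have mean zero and finite variance $\sigma^2$, and $\psi(s,y)=y-\mu(s)$. Any $a$ with $a^2\ge nNb$ is admissible and satisfies $\max_id_i/a^2\le1/n$.

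**Example 1 (long memory).** Let $\int K=1$ and $X_i(s)=\mu(s)+g_i^2-1$. Here $(g_i)$ is a stationary standard Gaussian sequence whose correlation at lag $k$ is asymptotic to $k^{-D}$, with $0<D<1/2$. Condition (B) holds because the correlations tend to zero. By Taqqu [13], $n^{D-1}\sum_i(g_i^2-1)$ converges in distribution to a non-Gaussian Rosenblatt variable $\Lambda$. By (2),
$$A=Nb\{f(t)+o(1)\}\sum_i(g_i^2-1).$$
Take $a^2=nNb+(Nb)^2n^{2-2D}$, and suppose $nNb/a^2\to1-\omega$. Theorem 1 gives
$$S/a\xrightarrow{\mathcal D}\omega^{1/2}f(t)\Lambda+\mathcal N\big(0,\ (1-\omega)f(t)\|K\|^2(2+\sigma^2)\big),$$
with independent terms. The transition occurs at $Nb\asymp n^{2D-1}$, so the limit can be non-Gaussian although $Nb\to0$.

**Example 2 (derivatives with rough curves).** Let $\nu\ge1$, $\int K=0$, $\|K\|>0$ and $f\equiv1$ on $[0,1]$. Let the $X_i-\mu$ be independent standard fractional Brownian motions with Hurst index $h\in(0,1)$. By (2), $A$ is exactly normal with variance $n(Nb)^2b^{2h}c_h$, where
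$$c_h=-\tfrac12\iint K(u)K(v)|u-v|^{2h}\,du\,dv>0 .$$
Apply Theorem 1 along subsequences with $a^2=nNb(1+Nb^{1+2h})$. This gives
$$\left\{\frac{\|K\|^2(t^{2h}+\sigma^2)}{nNb^{2\nu+1}}+\frac{c_h\,b^{2h-2\nu}}n\right\}^{-1/2}\Psi_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$
Here (15) holds if and only if $Nb^{1+2h}\to0$. The hypothesis $\Gamma_0\ne0$ therefore cannot be removed from the converse in Theorem 3.

## 6. Discussion

Under (A1)–(A3) and admissibility, discrete noisy sampling adds a conditionally Gaussian error, with an explicit covariance, to the smoother of the fully observed curves. For i.i.d. curves and fixed counts, a non-normal limit at the scale $\tau$ can arise only from subjects whose share $w_im_i/\tau$ does not vanish. For equal weights and $\Gamma_0\neq0$, the local property studied in [14] holds precisely under (14).

Three limitations should be noted. First, the results are pointwise in $t$ and do not replace the simultaneous approximations of [1–3,11]. Second, Corollary 2 does not cover residuals formed with a separately tuned mean estimator. Third, the limits may be degenerate when $\Gamma_0$ or $\Gamma_1$ vanishes and sampling is dense. For $r=1$, a vanishing $\Gamma_0$ can be handled by choosing $a$ suitably in Theorem 1, as in Example 2. For mixed partial derivatives with $r\ge2$, the sampling error can be of smaller order than $\rho$, and we have not determined its law at that finer scale.
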